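# Redescending M-estimators of location on Riemannian manifolds: a curvature threshold for uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove uniqueness theorems for M-estimators of location on Riemannian manifolds with bounded non-convex losses, assuming no symmetry. We treat losses whose weight function is non-increasing and log-concave in the squared distance, such as Tukey's biweight, and smooth densities $e^{-V}$ on regular convex domains. Let $\mathrm{Ric}^-(v)$ be the trace of the negative part of the Jacobi operator $R(\cdot,v)v$. On a manifold of bounded geometry, and for a small rejection point $c$, the population minimizer is unique whenever the Hessian of $V$ exceeds $\mathrm{Ric}^-$ by a geometric constant times $c$. Conversely, if the Hessian falls below $\mathrm{Ric}^-$ at one tangent vector, then for every small $c$ some log-concave perturbation of the density has two minimizers. Under an upper curvature bound alone, an explicit Bakry–Émery condition gives uniqueness for rejection points up to the classical uniqueness radius of the Fréchet mean. Under that condition, and for smooth losses such as the biweight, uniqueness survives an explicit fraction of arbitrary contamination, and the sample estimator is eventually unique and asymptotically normal.

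## 1. Introduction

A location estimator can ignore gross outliers completely only if its loss becomes constant at large distances. Such a loss is not convex, so the usual proofs that a center of mass is well defined do not apply to it.

**Definition 1.** Let $\mathbb P_X$ be a probability measure on a metric space $(M,d)$, and let $\rho$ be a loss. The *population M-functional* is the set $E$ of minimizers of
$$F(m)=\int\rho\{d(x,m)\}\,d\mathbb P_X(x).$$
The *sample M-estimator* $E_n$ is the same set for the empirical measure of $n$ observations.

Lee and Jung [12] proved that $E$ is non-empty on complete Riemannian manifolds for a wide class of losses. They also proved uniqueness for convex losses under a support condition, extending [1, 13], and they pointed to non-convex losses as the harder case. Convex losses on Hadamard spaces are treated in [16].

For non-convex losses some condition on the shape of the distribution is needed, even on the line [8]. Symmetry together with unimodality is one such condition [2, 17]. In Euclidean space, Prékopa's theorem [15] allows log-concavity to replace symmetry. That argument extends to Hadamard manifolds through the Riemannian Prékopa–Leindler inequality [6], because there the distance is jointly convex. It fails in positive curvature. On a sphere, the points at which $F<\sup\rho$ form a tubular neighborhood of the support, and this set need not be convex, however log-concave the density is.

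This article proves uniqueness for redescending losses in curvature of either sign. It also determines, in the limit of small rejection points, how much log-concavity is needed. The threshold is geodesic log-concavity in non-negative curvature and the Bakry–Émery condition in non-positive curvature. In general it is given by the negative eigenvalues of the Jacobi operator.

The idea of the proof is that convexity is needed only at critical points. There the estimating equation centers the data. A weighted Poincaré inequality then shows that the convexity lost by the distance function is, to leading order, no larger than the amount that positive curvature adds to the Ricci tensor.

## 2. Uniqueness of redescending M-functionals

Let $M$ be a connected complete Riemannian manifold of dimension $k$, and let $\Delta\in[0,\infty)$ be an upper bound for its sectional curvatures. Put
$$r_0=\tfrac12\min\{\pi/\sqrt\Delta,\ r_{\rm inj}(M)\}.$$
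Balls of radius less than $r_0$ are strongly convex: any two of their points are joined by a unique minimizing geodesic, which stays in the ball. See [5] for this and for the comparison theorems used below.

For a tangent vector $v$, let $R_v=R(\cdot,v)v$ be the Jacobi operator, with the sign that makes it non-negative on spheres. Write $\mathrm{Ric}^\pm(v)\ge0$ for the traces of its positive and negative parts, so that $\mathrm{Ric}(v,v)=\mathrm{Ric}^+(v)-\mathrm{Ric}^-(v)$. The Bakry–Émery tensor of a function $V$ is $\mathrm{Ric}_V=\mathrm{Ric}+\nabla^2V$.

We consider the following losses.

- **(C1)** $\rho(t)=\int_0^{t^2/2}\omega(u)\,du$, where $\omega:[0,\infty)\to[0,\infty)$ is non-increasing and log-concave, and $\bar\rho:=\int_0^\infty\omega\in(0,\infty)$.

Thus $\omega(t^2/2)=\rho'(t)/t$ is the usual weight function. The *rejection point* is $c=\sup\{t:\omega(t^2/2)>0\}$. Condition (C1) holds for Tukey's biweight, with weight $(1-t^2/c^2)_+^2$, and for the truncated square $\min(t^2,c^2)/2$. It holds for Andrews' sine loss by the product formula for the sine. It also holds for Welsch's loss, for which $c=\infty$.

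The distribution is assumed to satisfy the following.

- **(A1)** $\mathbb P_X$ has density $e^{-V}1_D$ with respect to the volume, where $V\in C^\infty(D)$. The set $D$ is a *regular convex domain*: it is open and strongly convex, and it carries a smooth convex function $\psi$ with compact sublevel sets.

Balls of radius less than $r_0$, open hemispheres and entire Hadamard manifolds are regular convex domains. So are non-empty finite intersections of such domains. The size of $D$ is unrelated to $c$.

Set $\Lambda=(k-1)\Delta$. If $M$ is locally symmetric with non-negative curvature, one may instead take the smaller constant $\Lambda=\max_{|v|=1}\mathrm{Ric}(v,v)$. This case includes rotation groups, Grassmannians and planar shape spaces. Put $\theta=c\sqrt\Delta$, with $\theta=0$ if $\Delta=0$.

- **(A2)** Either $c<r_0$ or $c=r_0=\infty$. Moreover $\mathrm{Ric}_V\ge\lambda$ on $D$, where
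$$\lambda\max\{1-3\sin^2\theta,\ \tfrac13\cos^2\theta\}>\Lambda .$$

On a Hadamard manifold, (A2) asks only for some $\lambda>0$. On the unit sphere $S^2$ with $c=\pi/6$, it asks that $\nabla^2V$ be bounded below by a constant larger than $3$.

We first state the substitute for Prékopa's theorem on which uniqueness rests. Put $\Phi=\bar\rho-F$, $q_0=\omega(0)/\bar\rho$ and $z=\Lambda/\lambda$. Let $\beta=\theta\cot\theta$, which is $1$ at $\theta=0$. Define
$$\vartheta=\frac{z+2\min(z,\sin^2\theta)}{\cos^2\theta},\qquad a=(1-\vartheta)\Big(\frac2{\beta q_0}+\frac1\lambda\Big)^{-1},\qquad b=1+\frac{\Delta}{\beta q_0}.\tag{1}$$
The inequality in (A2) says exactly that $\lambda>0$ and $\vartheta<1$. Hence $a>0$.

Since $F$ need not be twice differentiable, we use the following convention. We write $\nabla^2F(m)\ge\alpha$ if, for each $\alpha'<\alpha$, the function $F(\gamma(t))-\alpha't^2/2$ is convex for all unit-speed geodesics $\gamma$ in some neighborhood of $m$. For $C^2$ functions this has its usual meaning.

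**Proposition 1.** *Under (C1), (A1) and (A2), the function $F$ is $C^1$, and wherever $\Phi>0$,*
$$\nabla^2F\ \ge\ a\,\Phi-b\,\frac{|\nabla F|^2}{\Phi}.\tag{2}$$

All proofs are in the Appendix. Points with $\Phi=0$ give zero weight to almost every observation. They are trivially critical, and the next theorem disregards them.

**Theorem 1 (Uniqueness of the population M-functional).** *Under (C1), (A1) and (A2), the risk $F$ has exactly one critical point $m_0$ in $\{F<\bar\rho\}$. It satisfies $E=\{m_0\}$, and $F$ is strongly convex near $m_0$.*

For small rejection points, the bound $\Lambda$ can be replaced by a quantity that depends on the point and the direction. We say that $M$ has *bounded geometry* if $r_{\rm inj}(M)>0$ and both $R$ and $\nabla R$ are bounded. All closed manifolds and all homogeneous manifolds qualify.

**Theorem 2 (Uniqueness above the threshold).** *Let $M$ have bounded geometry. There are constants $c_0,C_0>0$, depending only on $M$, with the following property. If (C1) and (A1) hold, $c\le c_0$, and*
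$$\nabla^2V(v,v)\ \ge\ \mathrm{Ric}^-(v)+C_0\,c\quad\text{for all unit vectors $v$ tangent to }D,\tag{3}$$
*then the conclusions of Theorem 1 hold.*

The constants do not depend on $V$, $D$ or $\rho$. In particular, the density may be much narrower than $c$ in some directions and much wider in others. Densities of this kind show that the threshold cannot be lowered at any point, in any direction, on any manifold.

**Theorem 3 (Non-uniqueness below the threshold).** *Let $V$ be smooth near $p\in M$, and suppose that*
$$\nabla^2V(v,v)<\mathrm{Ric}^-(v)$$
*for some unit vector $v\in T_pM$. Let $\rho$ satisfy (C1) with rejection point $1$. Then there is a ball $D=B_r(p)$, which is a regular convex domain, with the following property. For every sufficiently small $c$ there is a smooth convex function $U$ on $D$ such that the distribution with density proportional to $e^{-V-U}1_D$ has two minimizers for the loss $\rho(\cdot/c)$, at distance at least $r$ from each other.*

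**Remark 1.**

(a) Adding $U$ only increases the Hessian of the potential. Hence, on every manifold and for every $\varepsilon>0$, replacing $C_0c$ by $-\varepsilon$ in (3) allows non-uniqueness for all small $c$. To see this, apply Theorem 3 to $V=\tfrac12(\max_v\mathrm{Ric}^-(v)-\varepsilon/2)\,d(p,\cdot)^2$, the maximum being over unit vectors at $p$.

(b) Some positive margin is needed in (3). The uniform distribution on a ball of radius larger than $c$ in $\mathbb R^k$ or $S^k$ has a continuum of minimizers.

(c) For a unit vector $v$, the inequality $\nabla^2V(v,v)\ge\mathrm{Ric}^-(v)$ says that
$$\nabla^2V(v,v)+\sum_{i=1}^j\sec(v,e_i)\ge0$$
for all $0\le j\le k-1$ and all orthonormal $e_1,\dots,e_j\perp v$. The case $j=0$ is geodesic convexity, and the case $j=k-1$ is the Bakry–Émery condition. The sums are intermediate Ricci curvatures, studied through optimal transport in [10].

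We next allow outliers. For this the loss must be smoother.

- **(C2)** The rejection point is finite, and $\omega$ is continuously differentiable on $[0,\infty)$.

Tukey's biweight satisfies (C2).

**Theorem 4 (Uniqueness under contamination).** *Assume (C1), (C2), (A1) and (A2). For $\varepsilon\in[0,1)$, put $e=\varepsilon/(1-\varepsilon)$ and $\Phi_\varepsilon=\Phi(m_0)-2e\bar\rho$. Suppose that $\Phi_\varepsilon>0$ and*
$$a\,\Phi_\varepsilon>e\sup(-\rho'')+\frac{b\,e^2(\sup\rho')^2}{\Phi_\varepsilon}.\tag{4}$$
*Then $(1-\varepsilon)\mathbb P_X+\varepsilon\mathbb Q$ has a unique M-functional for every probability measure $\mathbb Q$ on $M$.*

For example, take the biweight on $S^2$ with $c=\pi/6$, and suppose that $\lambda=100$ and $F(m_0)\le\bar\rho/4$. Then (4) holds for all $\varepsilon\le1/8$. No such statement is possible for the Fréchet mean on a sphere, where distributions with non-unique means are dense [9].

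The remaining two results concern sampling and computation.

**Corollary 1 (Uniqueness of sample M-estimators).** *Assume (C2) and the hypotheses of Theorem 1 or Theorem 2. Then every probability measure in some weak neighborhood of $\mathbb P_X$ has a unique M-functional. For an i.i.d. sample from $\mathbb P_X$, the probability that $E_n$ is not a singleton decays exponentially in $n$. Any measurable selection $\hat m_n\in E_n$ converges almost surely to $m_0$, and*
$$\sqrt n\,\mathrm{Log}_{m_0}(\hat m_n)\ \xrightarrow{d}\ N(0,H^{-1}\Sigma H^{-1}).$$
*Here $H=\nabla^2F(m_0)$ is positive definite, and $\Sigma$ is the covariance of the gradient of $\rho\{d(X,\cdot)\}$ at $m_0$.*

**Corollary 2 (Convergence of iterative reweighting).** *Assume the hypotheses of Theorem 1 or Theorem 2, with $c<\infty$. Start from any $m_1$ with $F(m_1)<\bar\rho$. Let $m_{j+1}$ be a Fréchet mean of the distribution proportional to $\omega\{d(x,m_j)^2/2\}\,d\mathbb P_X(x)$. Then $m_j\to m_0$.*

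**Remark 2.**

(a) On a closed manifold, (A1) excludes full support. Fully supported distributions enter through Theorem 4, or as follows. Suppose that only the normalized restriction of $\mathbb P_X$ to $D$ satisfies the hypotheses of Theorem 1 or 2, and that $B_c(m)\subset D$ for all $m\in E$. Restriction to $D$ does not increase $\Phi$ and leaves it unchanged on $E$. Hence $E$ is again a singleton.

(b) On Hadamard manifolds, the uniqueness in Theorem 1 can also be deduced from [6]. The new argument is needed when some sectional curvature is positive.

## 3. Conclusion

For losses satisfying (C1), convexity of the loss can be replaced by sufficient convexity of $V$. As the rejection point shrinks, the amount required on a manifold of bounded geometry tends to $\mathrm{Ric}^-$, and no smaller threshold works. For smooth losses the resulting uniqueness is stable under contamination and sampling.

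We do not claim that the constants in (A2) are optimal for a fixed rejection point when $\Delta>0$. Losses whose weights are not log-concave, such as the Cauchy loss, are not covered.

## Appendix A. Auxiliary lemmas and a proof of Proposition 1

Put $s(x,m)=d(x,m)^2/2$ and $\kappa(u)=\int_u^\infty\omega$. Then
$$\Phi(m)=\int\kappa\{s(x,m)\}\,d\mathbb P_X(x).$$
Tail integrals of log-concave functions are log-concave [15]. Hence $q=\omega/\kappa$ is non-decreasing where $\kappa>0$, and $q\ge q_0$ there.

We use two standard facts. Let $\Omega$ be a compact connected domain with smooth convex boundary, let $U\in C^\infty(\Omega)$, and put $\mathcal L_Uu=e^U\operatorname{div}(e^{-U}\nabla u)$. First, if $f$ is smooth and $\int_\Omega fe^{-U}=0$, then $\mathcal L_Uu=f$ has a smooth solution with vanishing normal derivative. Second, for such $u$ the weighted Reilly formula [11] gives
$$\int_\Omega(\mathcal L_Uu)^2e^{-U}\ \ge\ \int_\Omega\big\{\|\nabla^2u\|_{\rm HS}^2+\mathrm{Ric}_U(\nabla u,\nabla u)\big\}e^{-U}.\tag{5}$$
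Applied to a Neumann eigenfunction, (5) shows that $\mathrm{Ric}_U\ge\lambda>0$ implies the Poincaré inequality with constant $1/\lambda$.

**The smooth setting.** In Lemmas 1–3 we fix $m$ and assume the following.

- The weight $\omega$ is smooth and positive, in addition to (C1).
- The measure $\mathbb P_X$ is restricted to a domain $\Omega\subset D$ as above, on which $\mathrm{Ric}_V\ge0$.
- We have $\Omega\subset B_{c'}(m)$, where $c'<r_0$ or $c'=r_0=\infty$.

In this setting $\theta$, $\beta$ and the constants in (1) are computed with $c'$ in place of $c$. Write $y=\mathrm{Log}_m(x)$. By the Hessian and Rauch comparison theorems, on $\Omega$,
$$\nabla_x^2s\ge\beta,\qquad \|dy\|\le L:=\theta/\sin\theta .$$
Let $G=-\log\Phi$, and let $\mathbb E$ denote expectation under the probability measure $\kappa(s)\,\mathbb P_X|_\Omega/\Phi(m)$. We abbreviate $q(s)$ to $q$ and put $\bar q=\mathbb Eq\ge q_0$. Differentiation gives $\nabla G(m)=-\mathbb E[qy]$.

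The first two lemmas use the $L^2$ method for Brascamp–Lieb and Prékopa inequalities; see [3, 4, 11, 14]. Lemma 1 is a Riemannian relative of the weighted inequalities of Nguyen [14] and of Cordero-Erausquin and Rotem [7]. The latter concerns odd functions and even measures on $\mathbb R^k$.

**Lemma 1.** *In the smooth setting, every Lipschitz function $h$ satisfies*
$$\beta\,\mathbb E\big[q\,(h-\mathbb Eh)^2\big]\le\mathbb E|\nabla h|^2.\tag{6}$$

*Proof.* By density we may take $h$ smooth, and we may assume $\mathbb Eh=0$. Put $K(u)=\int_u^\infty\kappa$ and $\chi=-\log K$. Since $K$ is log-concave,
$$\chi'=\kappa/K>0,\qquad \chi''=\chi'^2-q\chi'\ge0 .$$
Let $\mu=K(s)\mathbb P_X|_\Omega$, so that $\int f\chi'\,d\mu=\Phi(m)\,\mathbb Ef$ for every $f$. In particular, the Neumann problem $-\mathcal L_{V+\chi(s)}u=\chi'h$ is solvable.

Write $w=\langle\nabla s,\nabla u\rangle$ and $I=\int\chi'^2h^2\,d\mu$. Integration by parts and (5) give, respectively,
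$$I=\int\big(\chi'\langle\nabla h,\nabla u\rangle+\chi''hw\big)d\mu,\qquad I\ge\int\big(\beta\chi'|\nabla u|^2+\chi''w^2\big)d\mu .$$
Subtract the second relation from twice the first and complete the squares. This yields
$$I\le\int\big(\beta^{-1}\chi'|\nabla h|^2+\chi''h^2\big)d\mu .$$
Since $\chi'^2-\chi''=q\chi'$, this is (6). ∎

We record a consequence. Let $\bar y=\mathbb E[qy]/\bar q=-\nabla G/\bar q$. For a symmetric operator $A\ge0$ on $T_mM$, put
$$\mathcal V(A)=\mathbb E\big[q\langle A(y-\bar y),y-\bar y\rangle\big].$$
Then
$$\mathbb E\big[q\langle Ay,y\rangle\big]\le\mathcal V(A)+\frac{\|A\|\,|\nabla G|^2}{q_0},\qquad \mathcal V(A)\le\frac{L^2}{\beta}\operatorname{tr}A .\tag{7}$$
The first bound is the bias–variance decomposition. For the second, note that centering at $\mathbb Ey$ instead of $\bar y$ can only increase $\mathcal V(A)$. Then apply (6) to the coordinates of $y$ in an eigenbasis of $A$.

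For a unit vector $v\in T_mM$ and $\eta\in T_xM$, let $\mathcal H(\eta,v)$ denote the Hessian of $s$ on $M\times M$ in the direction $(\eta,v)$.

**Lemma 2.** *In the smooth setting, for each unit vector $v\in T_mM$ there is a smooth vector field $\eta$ on $\Omega$ such that*
$$\nabla^2G(v,v)\ge\mathbb E\big[\|\nabla\eta\|_{\rm HS}^2+\mathrm{Ric}_V(\eta,\eta)+q\,\mathcal H(\eta,v)\big].\tag{8}$$

*Proof.* Let $W=-\log\kappa(s)$. Let dots denote derivatives as $m$ moves along the geodesic with velocity $v$. Then
$$\nabla^2G(v,v)=\mathbb E\ddot W-\operatorname{Var}\dot W .$$
Solve the Neumann problem $\mathcal L_{V+W}u=\dot W-\mathbb E\dot W$, and put $\eta=\nabla u$. Integration by parts and (5) give
$$\operatorname{Var}\dot W=-\mathbb E\langle\nabla_x\dot W,\eta\rangle,\qquad \operatorname{Var}\dot W\ge\mathbb E\big[\|\nabla\eta\|_{\rm HS}^2+\mathrm{Ric}_V(\eta,\eta)+\nabla_x^2W(\eta,\eta)\big].$$
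Writing $-\operatorname{Var}\dot W=-2\operatorname{Var}\dot W+\operatorname{Var}\dot W$, we obtain
$$\nabla^2G(v,v)\ge\mathbb E\big[\|\nabla\eta\|_{\rm HS}^2+\mathrm{Ric}_V(\eta,\eta)+\nabla_x^2W(\eta,\eta)+2\langle\nabla_x\dot W,\eta\rangle+\ddot W\big].$$
The last three terms form the Hessian of $W$ on $M\times M$ in the direction $(\eta,v)$. This Hessian equals $q\mathcal H(\eta,v)+q'\{ds(\eta,v)\}^2$, and $q'\ge0$. ∎

To estimate $\mathcal H$, let $\sigma(t)=\mathrm{Exp}_m(ty)$ for $0\le t\le1$, and identify the tangent spaces along $\sigma$ by parallel transport. The second variation of energy gives
$$\mathcal H(\eta,v)=\int_0^1\big(|J'|^2-\langle R_{\dot\sigma}J,J\rangle\big)dt,\tag{9}$$
where $J$ is the Jacobi field with $J(0)=v$ and $J(1)=\eta$.

**Lemma 3.** *For each unit vector $v\in T_mM$ there is a symmetric operator $A\ge0$, with $\operatorname{tr}A\le\Lambda$ and $\|A\|\le\Delta$, such that on $\Omega$*
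$$\mathcal H(\eta,v)\ge\beta(1-|\eta|)_+^2-\beta^{-1}\langle Ay,y\rangle\qquad\text{for all }\eta.$$

*Proof.* In general, put $S=\Delta(|y|^2I-y\otimes y)$ and $A=\Delta(I-v\otimes v)$. In the non-negatively curved locally symmetric case, put $S=R_y$ and $A=R_v$. In both cases
$$R_{\dot\sigma(t)}\le S,\qquad 0\le S\le\theta^2I,\qquad \langle Sv,v\rangle=\langle Ay,y\rangle .$$
Diagonalize $S$, with eigenvalues $\mu_i^2$, where $0\le\mu_i\le\theta<\pi/2$. The minimum of $\int_0^1(f'^2-\mu_i^2f^2)\,dt$ subject to $f(0)=v_i$ and $f(1)=\eta_i$ equals
$$\mu_i\cot\mu_i\,\Big(\eta_i-\frac{v_i}{\cos\mu_i}\Big)^2-\mu_i\tan\mu_i\;v_i^2 .$$
Here $\mu_i\cot\mu_i\ge\beta$ and $\mu_i\tan\mu_i\le\mu_i^2/\beta$. The vector $(v_i/\cos\mu_i)_i$ has length at least $1$. Summing over $i$ and using (9) proves the claim. ∎

The last lemma reduces the general case to the smooth setting.

**Lemma 4.** *Assume (C1) and (A1). Let $c<c'<r_0$, or let $c=c'=r_0=\infty$. Then $\Phi$ is $C^1$. If $\Phi(p)>0$, there are smooth positive weights $\omega_j$ satisfying (C1), compact connected domains $\Omega_j\subset D$ with smooth convex boundary, and a neighborhood $N$ of $p$, such that the associated functions $\Phi_j$ and $q_j$ satisfy:*

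1. *$\Omega_j\subset B_{c'}(m)$ for all $m\in N$;*
2. *$\Phi_j\to\Phi$ pointwise on $N$, and $q_j(0)\to q_0$;*
3. *$\Phi_j(m)\to\Phi(p)$ and $\nabla\Phi_j(m)\to\nabla\Phi(p)$ as $j\to\infty$ and $m\to p$ jointly.*

*Proof.* The functions $\kappa\{s(x,\cdot)\}$ are uniformly Lipschitz. Each is $C^1$ near $m$ unless $d(x,m)=c$, and these $x$ form a null set. Hence $\Phi$ is $C^1$, by dominated convergence.

Extend the convex non-decreasing function $\varphi=-\log\omega$ by the constant $\varphi(0)$ to the negative axis. Mollify $u\mapsto\inf_{u'}\{\varphi(u')+j|u-u'|\}$ at scale $j^{-2}$, and call the result $-\log\omega_j$. Then $\omega_j$ is smooth, positive, non-increasing and log-concave. Moreover $\omega_j(u)\le Ce^{-u/C}$ with $C$ independent of $j$, and $\omega_j\to\omega$ locally uniformly away from $u=c^2/2$. In particular, $\kappa_j\to\kappa$ uniformly and $q_j(0)\to q_0$.

For finite $c$, put $c_1=(c+c')/2$ and $N=B_{c_1-c}(p)$. Then
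$$B_c(m)\subset B_{c_1}(p)\subset B_{c'}(m)\qquad(m\in N).$$
On the strongly convex set $D\cap B_{c_1}(p)$, the function
$$\psi+\{c_1^2-d(p,\cdot)^2\}^{-1}$$
has positive definite Hessian and compact sublevel sets. For large $j$, let $\Omega_j$ be its sublevel set at height $j$. These sets are connected, have smooth convex boundary, and increase to $D\cap B_{c_1}(p)$. For $c=\infty$, use $\psi+d(p,\cdot)^2$ on $D$ instead. The remaining limits follow by dominated convergence. ∎

*Proof of Proposition 1.* We first work in the smooth setting, with $c'$ so close to $c$ that $\vartheta<1$. Fix a unit vector $v$, and take $\eta$ and $A$ from Lemmas 2 and 3. Put $h=\min(|\eta|,1)$ and $\bar h=\mathbb Eh$. Since $|\nabla h|\le\|\nabla\eta\|_{\rm HS}$ almost everywhere,
$$\nabla^2G(v,v)\ge\mathbb E\big[|\nabla h|^2+\lambda h^2+\beta q(1-h)^2\big]-\beta^{-1}\mathbb E\big[q\langle Ay,y\rangle\big].\tag{10}$$
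Use (6) and the inequality $(h-\bar h)^2+(1-h)^2\ge(1-\bar h)^2/2$. They show that the first expectation in (10) is at least
$$\frac{\beta\bar q}2(1-\bar h)^2+\lambda\bar h^2\ \ge\ \Gamma:=\Big(\frac2{\beta\bar q}+\frac1\lambda\Big)^{-1}.$$

For the second expectation we have three bounds:
$$\mathcal V(A)\le\frac{L^2\Lambda}\beta,\qquad \mathcal V(A)\le\bar q\,\theta^2,\qquad \mathcal V(A)\le\frac{\bar qL^2\Lambda}\lambda .$$
The first is (7). The second follows from $\langle Ay,y\rangle\le\theta^2$. The third is the Poincaré inequality for the measure $\omega(s)\mathbb P_X|_\Omega$, applied to the coordinates of $y$. Indeed, $-\log\omega(s)$ is convex in $x$, so this measure has Bakry–Émery tensor at least $\lambda$.

Since $L/\beta=1/\cos\theta$ and $\theta/\beta=\tan\theta$, the three bounds give
$$\frac{\mathcal V(A)}{\beta\Gamma}=\frac{2\mathcal V(A)}{\beta^2\bar q}+\frac{\mathcal V(A)}{\beta\lambda}\le\frac{2\min(\sin^2\theta,z)+z}{\cos^2\theta}=\vartheta .$$
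By (7) and (10),
$$\nabla^2G(v,v)\ge(1-\vartheta)\Gamma-\frac{\Delta}{\beta q_0}|\nabla G|^2\ge a-(b-1)|\nabla G|^2 .$$
Because $-\nabla^2\Phi=\Phi\,(\nabla^2G-dG\otimes dG)$, this proves (2) in the smooth setting.

Now let $\Phi(p)>0$, and let $\alpha'$ be smaller than the right side of (2) at $p$. Apply Lemma 4 with $c'$ close to $c$. The constants in (1) are continuous in $\theta$ and $q_0$. Hence $-\nabla^2\Phi_j\ge\alpha'$ on a fixed neighborhood of $p$ for all large $j$. The corresponding convexity along geodesics passes to the pointwise limit. ∎

## Appendix B. Proof of Theorem 1

We need a version of the classical finite-dimensional mountain pass principle.

**Lemma 5.** *Let $f\in C^1(M)$. Suppose that $\{f\le\ell\}$ is compact and that every critical point in it is a strict local minimizer. Then no connected subset of $\{f\le\ell\}$ contains two critical points.*

*Proof.* Suppose that two critical points $m_1\ne m_2$ lie in such a subset. Let $\ell_0$ be the infimum of the levels $\ell'\le\ell$ for which they lie in one component of $\{f\le\ell'\}$. A decreasing intersection of compact connected sets is connected. Hence $m_1$ and $m_2$ lie in one component $C$ of $\{f\le\ell_0\}$.

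A strict local minimizer at level $\ell_0$ is isolated in $\{f\le\ell_0\}$, so it cannot belong to $C$. Therefore $\nabla f\ne0$ on the compact set $C\cap\{f=\ell_0\}$. Choose a smooth compactly supported vector field $Z$ that vanishes at $m_1$ and $m_2$ and satisfies $Zf<0$ on this set. After a short time, its flow carries $C$ to a compact connected subset of $\{f<\ell_0\}$ containing both points. This contradicts the definition of $\ell_0$. ∎

*Proof of Theorem 1.* By dominated convergence, $F(m)\to\bar\rho$ as $m$ leaves every compact set. Thus $\{F\le\ell\}$ is compact for each $\ell<\bar\rho$. The set $O=\{F<\bar\rho\}$ is the open $c$-neighborhood of $D$. It is therefore non-empty and path connected, and $F$ attains its minimum at some $m_0\in O$.

By Proposition 1, $F$ is strongly convex near each of its critical points in $O$. Each of them is thus a strict local minimizer. Any two could be joined by a path in $O$, and this path lies in $\{F\le\ell\}$ for some $\ell<\bar\rho$. Lemma 5 shows that $m_0$ is the only one. ∎

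## Appendix C. Proof of Theorem 2

*Proof.* Throughout, $C$ denotes constants depending only on $M$. We take $c_0<r_0/2$, decreasing it as needed. Suppose that $\nabla^2V(v,v)\ge\mathrm{Ric}^-(v)+\delta$ on unit vectors, where $0<\delta\le1$. Then
$$\mathrm{Ric}_V(\eta,\eta)\ge\mathrm{Ric}^+(\eta)+\delta|\eta|^2\ge0 .\tag{11}$$
Since $\omega$ is non-increasing, $q_0\ge2/c^2$. By Lemma 4, we may therefore work in the smooth setting with $c'=2c$ and $q\ge c^{-2}$.

Fix a unit vector $v\in T_mM$, and take $\eta$ from Lemma 2. With the parallel identification used in (9), put $\xi=|\eta-v|$ and $N^2=\int_0^1|J'|^2dt$. Then $|J(t)-v|\le N$ for all $t$, and in particular $\xi\le N$. The bounds on $R$ and $\nabla R$ give
$$\langle R_{\dot\sigma}J,J\rangle\le\langle R_vy,y\rangle+C|y|^3+C|y|^2(N+N^2).$$
Insert this in (9). For small $c_0$, the last term is at most $N^2/2+C|y|^4$. Hence
$$\mathcal H(\eta,v)\ge\tfrac12\xi^2-\langle Ay,y\rangle,\qquad A=(R_v)_++Cc\,I .\tag{12}$$

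The trace of the positive part is a Lipschitz function of a symmetric operator. So (11) implies
$$\mathrm{Ric}_V(\eta,\eta)\ge\mathrm{Ric}^+(v)+\delta-C(c+\xi+\xi^2).$$
Since $q\ge c^{-2}$, minimizing over $\xi$ gives the pointwise bound
$$\mathrm{Ric}_V(\eta,\eta)+\tfrac12q\,\xi^2\ge\mathrm{Ric}^+(v)+\delta-Cc .\tag{13}$$
On the other hand, $L^2/\beta\le1+Cc^2$, so (7) gives
$$\mathbb E\big[q\langle Ay,y\rangle\big]\le\mathrm{Ric}^+(v)+Cc+C|\nabla G|^2 .\tag{14}$$

Substitute (12)–(14) into (8). The two terms $\mathrm{Ric}^+(v)$ cancel, leaving
$$\nabla^2G(v,v)\ge\delta-C_1c-C|\nabla G|^2,$$
where $C_1>0$ depends only on $M$. Choose $C_0=2C_1$, $c_0\le1/C_0$ and $\delta=C_0c$. Passing to the limit as in Proposition 1, we get
$$\nabla^2F\ge C_1c\,\Phi-C|\nabla F|^2/\Phi\qquad\text{on }\{\Phi>0\}.$$
The proof of Theorem 1 now applies without change. ∎

## Appendix D. Proof of Theorem 3

*Proof.* We concentrate the distribution near the geodesic $\gamma(t)=\mathrm{Exp}_p(tv)$. It will be narrow, relative to $c$, in the negative eigendirections of $R_v$, and wide in the others.

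**Step 1: a convex function vanishing on $\gamma$.** Take Fermi coordinates $(t,y_2,\dots,y_k)$ along $\gamma$, using a parallel frame that diagonalizes $R_v$ at $p$. Denote the eigenvalues by $\mu_2,\dots,\mu_k$. Choose $\delta>0$ with
$$k\delta<\mathrm{Ric}^-(v)-\nabla^2V(v,v).$$
For a large number $N$, put $b_i=N$ if $\mu_i<0$, and $b_i=1/N$ otherwise. Define
$$U_1(t,y)=\tfrac12\sum_{i\ge2}b_i\,e^{(\mu_i+\delta)t^2}y_i^2 .$$

In Fermi coordinates all Christoffel symbols are $O(|y|)$, and $\Gamma^i_{tt}=(R_{\dot\gamma(t)}y)_i+O(|y|^2)$. Writing $\zeta=|t|+|y|$, we obtain, for fixed $N$,
$$\nabla^2U_1(\partial_t,\partial_t)=\delta\sum_ib_iy_i^2+O(\zeta|y|^2),$$
$$\nabla^2U_1(\partial_t,\partial_i)=O(\zeta|y|),\qquad \nabla^2U_1(\partial_i,\partial_j)=b_i1_{i=j}+O(\zeta).$$
Taking the Schur complement shows that $U_1$ is convex near $p$.

**Step 2: the limiting profile.** Let $\kappa$ be associated with $\rho$ as in Appendix A. For $u=(u_1,u')\in\mathbb R\times\mathbb R^{k-1}$, put
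$$\Psi(t)=e^{-V(\gamma(t))-\delta t^2/2}\int_{\mathbb R^k}\kappa(|u|^2/2)\,e^{-U_1(t,u')}\,du .$$
Let $\langle\cdot\rangle$ denote the average with respect to the integrand at $t=0$. Then
$$(\log\Psi)''(0)=-\nabla^2V(v,v)-\delta-\sum_{i\ge2}(\mu_i+\delta)\,b_i\langle u_i^2\rangle .$$
Rescale the coordinates with $\mu_i<0$ by $\sqrt N$, and let $N\to\infty$. Dominated convergence shows that $b_i\langle u_i^2\rangle$ tends to $1$ if $\mu_i<0$, and to $0$ otherwise. By the choice of $\delta$, we can fix $N$ so that $(\log\Psi)''(0)>0$.

Put $T=|(\log\Psi)'(0)|+1$. Choose $r$ so small that the following hold.

- The ball $D=B_r(p)$ is a regular convex domain, and $V$ and the coordinates are defined on $B_{2r}(p)$.
- On $[-r,r]$, we have $(\log\Psi)''>0$ and $|(\log\Psi)'|<T$.
- The functions $U_1$ and $\tfrac\delta2d(p,\cdot)^2+\tau t$ are convex on $D$, for all $|\tau|\le T$.

The last requirement can be met because $\nabla^2t=0$ at $p$. For all $c>0$ and $|\tau|\le T$, the function
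$$U=\tfrac\delta2d(p,\cdot)^2+\tau t+c^{-2}U_1$$
is then convex on $D$. The corresponding M-functional is the non-empty set of maximizers of
$$\Phi_{c,\tau}(m)=c^{-k}\int_D\kappa\Big\{\frac{d(x,m)^2}{2c^2}\Big\}e^{-V-U}\,d\mathrm{vol}(x).$$

**Step 3: location of the maximizers.** Let $c_n\to0$ and $\tau_n\to\tau$. Rescaling the coordinates by $c_n$ gives
$$\Phi_{c_n,\tau_n}(\gamma(t))\to e^{-\tau t}\Psi(t)\qquad(|t|<r).\tag{15}$$
Let $m_n=(t_n,y_n)$ be maximizers. They lie within distance $c_n$ of $D$. The sequence $y_n/c_n$ is bounded: otherwise the factor $e^{-U_1/c_n^2}$ would force the maximum to tend to zero along a subsequence, contrary to (15).

Pass to a subsequence with $t_n\to t_*\in[-r,r]$ and $y_n/c_n\to w$. Rescale about $\gamma(t_n)$ and drop the restriction to $D$. This gives
$$\limsup_n\Phi_{c_n,\tau_n}(m_n)\le e^{-V(\gamma(t_*))-\delta t_*^2/2-\tau t_*}\int\kappa\Big\{\frac{|u-(0,w)|^2}2\Big\}e^{-U_1(t_*,u')}\,du .$$
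The integral is even in $w$, and it is log-concave in $w$ by Prékopa's theorem. It is therefore largest at $w=0$, so the right side is at most $e^{-\tau t_*}\Psi(t_*)$.

Comparing with (15), we see that $t_*$ maximizes the strictly log-convex function $e^{-\tau t}\Psi(t)$ on $[-r,r]$. Hence $t_*=\pm r$. Moreover $t_*=r$ when $\tau=-T$, and $t_*=-r$ when $\tau=T$.

**Step 4: a tie.** Let $B_\pm$ be the closed balls of radius $r/2$ about $\gamma(\pm r)$. Fix a sufficiently small $c$. By Step 3, for every $|\tau|\le T$ all maximizers lie in $B_+\cup B_-$. They lie in $B_+$ for $\tau=-T$, and in $B_-$ for $\tau=T$.

Consider the set of $\tau$ having a maximizer in $B_+$, and the set of $\tau$ having one in $B_-$. These two sets are closed and non-empty, and they cover $[-T,T]$. They must therefore intersect, which gives the required pair of points. ∎

## Appendix E. Proofs of Theorem 4 and the corollaries

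For a probability measure $\mathbb Q$, write $F_{\mathbb Q}$ for its risk.

*Proof of Theorem 4.* For $\ell<\bar\rho$, every component of $\{F<\ell\}$ contains a local minimizer of $F$, and hence contains $m_0$. These sets are therefore connected. So are the sets $\{F\le\ell\}$, being decreasing intersections of their compact closures.

The contaminated risk is proportional to $\tilde F=F+eF_{\mathbb Q}$, which is $C^2$ by (C2). Distance functions are convex on balls of radius less than $r_0$ about their base point. Hence
$$0\le F_{\mathbb Q}\le\bar\rho,\qquad |\nabla F_{\mathbb Q}|\le\sup\rho',\qquad \nabla^2F_{\mathbb Q}\ge-\sup(-\rho'').$$

Put $\ell=F(m_0)+2e\bar\rho<\bar\rho$. The set $\{\tilde F\le\ell\}$ is non-empty and compact, and $\Phi\ge\Phi_\varepsilon$ on it. At a critical point of $\tilde F$ in this set, $|\nabla F|\le e\sup\rho'$. By (2) and (4), the Hessian of $\tilde F$ at such a point is positive definite.

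All minimizers of $\tilde F$ lie in the connected set $\{F\le F(m_0)+e\bar\rho\}$, which is contained in $\{\tilde F\le\ell\}$. By Lemma 5 there is only one. ∎

*Proof of Corollary 1.* Let $\mathbb Q_n\to\mathbb P_X$ weakly. The functions $\rho\{d(\cdot,m)\}$ are uniformly bounded and uniformly Lipschitz, so $F_{\mathbb Q_n}\to F$ uniformly on $M$. By (C2), $\rho\{d(x,m)\}$ is $C^2$ on $M\times M$ and constant for $d(x,m)\ge c$. The convergence therefore also holds in $C^2$ on compact sets.

Choose a small closed strongly convex ball about $m_0$ on which $\nabla^2F$ is positive definite. For large $n$, all minimizers of $F_{\mathbb Q_n}$ lie in this ball, and $F_{\mathbb Q_n}$ is strictly convex there. Since the weak topology is metrizable, this proves the first assertion.

A weak neighborhood contains one defined by finitely many bounded continuous test functions. Hoeffding's inequality then gives the exponential bound.

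Empirical measures converge weakly almost surely, so $\hat m_n\to m_0$ almost surely. Let $F_n$ be the empirical risk. Expanding its gradient in normal coordinates at $m_0$ gives
$$0=\nabla F_n(m_0)+\{H+o(1)\}\,\mathrm{Log}_{m_0}(\hat m_n).$$
The first term is an average of bounded centered i.i.d. vectors with covariance $\Sigma$. The central limit theorem completes the proof. ∎

*Proof of Corollary 2.* Put
$$S_j(m)=\int\omega\{s(x,m_j)\}\,s(x,m)\,d\mathbb P_X(x).$$
The loss is a concave function of $s$, so
$$F(m)-F(m_j)\le S_j(m)-S_j(m_j),\qquad \nabla S_j(m_j)=\nabla F(m_j).$$
In particular, the iterates remain in the compact set $\{F\le F(m_1)\}$.

Since $c<r_0$, the functions $S_j$ are smooth on balls of a fixed radius about $m_j$, with uniformly bounded first and second derivatives. Compare the minimizer $m_{j+1}$ of $S_j$ with a short gradient step from $m_j$. This gives
$$F(m_{j+1})\le F(m_j)-\delta|\nabla F(m_j)|^2$$
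for some $\delta>0$ independent of $j$. Every limit point of the iterates is therefore a critical point in $\{F<\bar\rho\}$, and so equals $m_0$. ∎
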